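\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newenvironment{sketch}{\noindent\textit{Sketch of proof.}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{pf}[1][Proof]{\noindent\textit{#1.}}{\hfill$\blacksquare$\par\medskip}

\def\QG{\operatorname{QG}}
\def\diag{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of acceleration for convex functions\\ with a quadratic upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex functions with a quadratic upper bound ($\QG^+$) extend the smooth convex ones. The optimal rate is $1/n$ on the larger class, where a heavy-ball method attains it, and $1/n^2$ on the smaller one, where Nesterov's method does. We ask whether a single method with predetermined coefficients can have both rates. The answer is no, and we determine the whole trade-off up to universal constants. Among the fixed-step methods whose guarantee on $\QG^+$ is within a factor $e^{\ell}$ of the optimal one, with $1\le \ell\le n+1$, the best rate on smooth convex functions is $\Theta(1/(n\ell))$. The lower bound already holds on quadratics, and it allows arbitrary memory and arbitrary signed, horizon-dependent coefficients. In particular, every accelerated fixed-step method has exponentially large worst-case error on $\QG^+$, and every exactly optimal one on $\QG^+$ gains nothing from smoothness. The proof reads the dual multipliers of the performance estimation problem as a Markov chain. This yields a heavy-ball-like normal form for every fixed-step method, which we control with a martingale inequality.
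\end{abstract}

\section{Introduction}

We study the unconstrained problem
\[
f_\star\triangleq\min_{x\in\R^d}f(x),
\]
for a convex function $f:\R^d\to\R$ whose set of minimizers $\mathcal X_\star$ is non-empty. The usual regularity assumption is $L$-smoothness, meaning that $\nabla f$ is $L$-Lipschitz. Guille-Escuret et al.~\cite{guille} showed that arbitrarily small perturbations of $f$ can ruin its smoothness constant. This led Goujaud, Taylor and Dieuleveut~\cite{gtd} to study the larger and more stable class $\QG^+(L)$, defined by
\[
f(x)-f_\star\le \frac L2\,d(x,\mathcal X_\star)^2\qquad\text{for all }x\in\R^d .
\]
For convex functions in this class, they proved that the minimax error after $n$ steps is exactly $\frac{L}{2(n+1)}d(x_0,\mathcal X_\star)^2$. It is attained by the averaged subgradient method and by the heavy-ball method of~\cite{ghadimi}.

A user who hopes that $f$ is $L$-smooth, but only trusts the quadratic upper bound, would like a method that is accelerated in the first case and safe in the second. We ask how much of each property a method of the following standard form can have.

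\begin{Def}\label{def:method}
Let $n\ge1$ and $N\triangleq n+1$. A fixed-step method is a real strictly lower triangular matrix $H=(h_{ki})_{0\le k,i\le n}$. Its iterates are
\begin{equation}\label{eq:method}
x_k=x_0-\frac1L\sum_{i<k}h_{ki}\,g_i,\qquad g_i\in\partial f(x_i).
\end{equation}
We write $Q(H)$, $S(H)$ and $P(H)$ for the supremum of
\[
\frac{f(x_n)-f_\star}{\frac L2\,d(x_0,\mathcal X_\star)^2}
\]
over convex $\QG^+(L)$ functions, convex $L$-smooth functions, and convex $L$-smooth quadratics, respectively. The supremum also runs over the dimension, the starting point $x_0\notin\mathcal X_\star$, and the choice of subgradients.
\end{Def}

These numbers do not depend on $L$, and $P(H)\le S(H)\le Q(H)$. The definition covers every predetermined step-size schedule, momentum rule and averaging scheme.

\medskip\noindent\textbf{Obstructions to acceleration.}
The heavy-ball method can cycle under its classical tuning~\cite{lessard}, and no constant tuning accelerates on smooth strongly convex functions~\cite{nonacc}. Nesterov's rate has also been ruled out for predetermined schedules in gradient descent~\cite{machen,yeliu} and in the heavy-ball method~\cite{mazhang}, and for time-invariant oblivious methods~\cite{arjevani}. Each of these results restricts the form of the update. Here $H$ is arbitrary, and the only hypothesis is a guarantee on $\QG^+$.

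\medskip\noindent\textbf{Trade-offs between speed and robustness.}
Devolder, Glineur and Nesterov~\cite{devolder} proved that fast methods must accumulate the errors of an inexact oracle, at a polynomial rate. Related trade-offs are known for additive noise~\cite{mohammadi} and for uniform stability~\cite{chen}. The closest exponential phenomenon is due to Attia and Koren~\cite{attia}: two nearby runs of Nesterov's method on a smooth function can separate exponentially fast, although both converge in value. Our question concerns the function value along one run, with exact subgradients of one convex function, for all fixed-step methods at once. The difficulty is that the adversary cannot inject errors freely. Each answer must be consistent with all the others, and a method may use uphill or anchored queries to constrain these answers.

\medskip\noindent\textbf{Structure of convergence proofs.}
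Performance estimation problems (PEPs)~\cite{drori,thg} turn a worst-case guarantee into a semidefinite certificate. Zoll and Grimmer~\cite{zoll} used such certificates to describe all exactly optimal fixed-step methods for Lipschitz convex functions. M-matrices appear in the study of certificates by Shu and Wang~\cite{shu}, and their triangular factorizations in that of Grimmer, Jo and Park~\cite{gjp}. In control theory, factoring a multiplier into causal and anticausal parts goes back to Zames and Falb~\cite{zames}. We use a factorization of this kind. Our new tool is an estimate on its factors which is uniform in $n$ and holds however far the method is from optimal.

\medskip\noindent\textbf{Contributions and organization of the paper.}
Section~\ref{sec:main} contains the results, which are summarized in Table~\ref{tab:summary}. We first analyze Nesterov's method with a damped step on both classes. We then give a normal form for an arbitrary fixed-step method, and use it to bound every coefficient of the residual polynomial in terms of $Q(H)$. It follows that the damped Nesterov method, together with the heavy-ball method, is optimal up to constants along the entire trade-off. Section~\ref{sec:discussion} discusses consequences. Complete proofs are in the appendix.

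\begin{table}[ht]
\centering
\caption{Best smooth guarantee $S(H)$ among fixed-step methods with a prescribed guarantee $Q(H)$ on $\QG^+$ convex functions. The parameter $a$ is fixed. In the last four rows, the same orders hold for the quadratic guarantee $P(H)$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Bound on $Q(H)$ & Best $S(H)$ & Attained by & Statement\\
\midrule
$1/N$ & exactly $1/N$ & heavy-ball & Cor.~\ref{cor:exact}\\
$a/N$, \ $a\ge1$ & $\Theta(1/N)$ & heavy-ball & Th.~\ref{thm:main}\\
$N^{a}/N$, \ $a>0$ & $\Theta(1/(N\log N))$ & damped Nesterov & Th.~\ref{thm:main}\\
$e^{N^a}/N$, \ $0<a<1$ & $\Theta(1/N^{1+a})$ & damped Nesterov & Th.~\ref{thm:main}\\
$e^{aN}/N$, \ $0<a\le1$ & $\Theta(1/N^2)$ & damped Nesterov & Th.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notation and background results.}
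Vectors of $\R^N$ are indexed by $0,\dots,n$. The all-ones vector is $\one$ and the last basis vector is $e_n$. We use two results of~\cite{gtd}. First, $Q(H)\ge1/N$ for all $H$, with equality for the heavy-ball method
\begin{equation}\label{eq:hb}
x_k=\frac1{k+1}\sum_{j\le k}z_j,\qquad z_k=x_0-\frac1L\sum_{j<k}g_j .
\end{equation}
Second, if $f\in\QG^+(L)$ is convex, $g\in\partial f(x)$ and $x_\star\in\mathcal X_\star$, then
\begin{equation}\label{eq:star}
\ip{g}{x-x_\star}\ge f(x)-f_\star+\frac1{2L}\|g\|^2 .
\end{equation}
In particular $\|g\|\le2L\|x-x_\star\|$, so $Q(H)$ is finite. On $f(x)=\lambda Lx^2/2$, the method returns $x_n=p(\lambda)x_0$, where $p$ is its \emph{residual polynomial}. Thus
\begin{equation}\label{eq:poly}
p(\lambda)=\sum_{j=0}^n c_j(-\lambda)^j,\qquad c_j\triangleq(H^j\one)_n,\qquad P(H)\ge\max_{0\le\lambda\le1}\lambda\,p(\lambda)^2 .
\end{equation}

\section{Joint worst-case guarantees on smooth and \texorpdfstring{$\QG^+$}{QG+} convex functions}\label{sec:main}

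Section~\ref{sec:nesterov} treats Nesterov's method. Sections~\ref{sec:normal} and~\ref{sec:coeff} treat arbitrary methods, and Section~\ref{sec:tradeoff} combines the two sides.

\subsection{Nesterov's method on \texorpdfstring{$\QG^+$}{QG+} convex functions}\label{sec:nesterov}

Consider Nesterov's method~\cite{nesterov} with step-size $\eta/L$, started from $y_0=x_0$:
\begin{equation}\label{eq:nesterov}
y_{k+1}=x_k-\frac\eta L\,g_k,\qquad x_{k+1}=y_{k+1}+\frac{k}{k+3}(y_{k+1}-y_k).
\end{equation}
Let $H_\eta$ be its matrix. The first bound below is classical up to constants. The second quantifies what is lost without smoothness.

\begin{Th}[Guarantees of the damped Nesterov method]\label{thm:nesterov}
For $0<\eta\le1$ we have $S(H_\eta)\le\frac{4}{\eta(n+2)^2}$. For $0<\eta\le\frac14$ we also have
\[
Q(H_\eta)\le e^{24\eta n}\max\Big\{\frac4{\eta(n+2)^2},\,36\eta\Big\}.
\]
\end{Th}

\begin{sketch}
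The usual potential uses an extrapolated point with coefficient $k/2$. We cap this coefficient at $1/(6\eta)$. Then~\eqref{eq:star} can replace smoothness, and the cap costs a factor $1+O(\eta)$ per step. See Appendix~\ref{apx:upper}.
\end{sketch}

The exponential factor is real. When the steps $x_k-x_{k+1}$ are nonnegative combinations of past subgradients, an explicit function exhibits it.

\begin{Th}[An explicit hard function]\label{thm:explicit}
Assume that $k\mapsto h_{ki}$ is nondecreasing on $\{0,\dots,n\}$ for each $i$. Then, for all $J\ge1$ and $0\le k_0<\dots<k_J=n$,
\[
Q(H)\ge\frac1{2N}\prod_{j<J}\Big(\frac{h_{k_{j+1},k_j}}2\Big)^2 .
\]
\end{Th}

\begin{sketch}
At time $k_j$ the iterate meets a kink, placed exactly where the previous kink has pushed it. Its distance to the origin pays for a steeper slope. Building the function along the run is in the spirit of~\cite{attia}. See Appendix~\ref{apx:explicit}.
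\end{sketch}

For~\eqref{eq:nesterov} with $\eta=1$, we have $h_{k+3,k}\to4$ as $k\to\infty$. Hence $\liminf_n Q(H_1)^{1/n}\ge4^{1/3}>1.58$. The construction relies on the monotonicity of the columns of $H$, so general methods require another argument.

\subsection{A normal form for fixed-step methods}\label{sec:normal}

\begin{Th}[Normal form]\label{thm:normal}
Let $H$ be a fixed-step method and $\bar Q>Q(H)$. There exist a lower triangular row-stochastic matrix $T$, a strictly upper triangular nonnegative matrix $\Pi$ with column sums at most $1$, a strictly lower triangular matrix $E$, and positive vectors $m,\gamma$ such that
\begin{equation}\label{eq:normal}
H=T\diag(m)^{-1}E\,(I-\Pi)^\top
\end{equation}
and, for all $j$ and $k$,
\begin{equation}\label{eq:normalbounds}
|E_{kj}|\le2\gamma_k\gamma_j,\qquad \gamma_k^2\le m_k\le\bar Q^{1/2}\gamma_k,\qquad T_{nk}\le m_k .
\end{equation}
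\end{Th}

In terms of iterates, \eqref{eq:normal} reads
\[
x_k=\sum_{j\le k}T_{kj}z_j,\qquad z_k=x_0-\frac1L\sum_{j<k}\frac{E_{kj}}{m_k}\Big(g_j-\sum_{i<j}\Pi_{ij}g_i\Big).
\]
As in~\eqref{eq:hb}, the method queries averages of an auxiliary sequence that accumulates subgradients.

\medskip
\begin{sketch}
The multipliers of a PEP certificate define a Markov chain on $\{0,\dots,n\}$. The factors $T$ and $\Pi$ describe the successive minima of its path. Since they are triangular, so is $E$. Thus $E$ has zero diagonal, and positive semidefiniteness bounds its other entries. See Appendix~\ref{apx:normal}.
\end{sketch}

Letting $\bar Q\to1/N$ gives an exact statement. Its first part parallels the description of optimal methods for Lipschitz functions in~\cite{zoll}.

\begin{Cor}[Optimal methods gain nothing from smoothness]\label{cor:exact}
If $Q(H)=1/N$, then each $x_k$ is a fixed convex combination of the points $z_0,\dots,z_k$ defined in~\eqref{eq:hb}, and $x_n$ is their uniform average. Moreover, $S(H)=1/N$.
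\end{Cor}

The proof is in Appendix~\ref{apx:exact}.

\subsection{The residual polynomial is controlled by the \texorpdfstring{$\QG^+$}{QG+} guarantee}\label{sec:coeff}

The next result is the core of the paper. Up to the factor $\sqrt{NQ(H)}$, the residual polynomial of any method is dominated, coefficient by coefficient, by that of gradient descent with a constant step.

\begin{Th}[Coefficient bound]\label{thm:coeff}
For every fixed-step method and every $0\le j\le n$,
\[
|c_j|\le\sqrt{N\,Q(H)}\;960^{\,j}\binom nj .
\]
\end{Th}

\begin{sketch}
We insert~\eqref{eq:normal} into $H^j\one$. The factor $E$ acts as a discrete integration, which produces the binomial coefficient. It remains to bound $(I-\Pi)^\top T$ in a suitable weighted sense, independently of $n$, $m$ and $\bar Q$. The entries of $(I-\Pi)^\top Tz$ are mean increments of a process of conditional expectations between last-exit times. We bound them by counting the jumps of this process above state-dependent thresholds. See Appendix~\ref{apx:coeff}.
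\end{sketch}

\subsection{The optimal trade-off}\label{sec:tradeoff}

\begin{Th}[Main result: the price of acceleration]\label{thm:main}
Let $1\le\ell\le N$, and let $\mathcal H_\ell$ be the set of fixed-step methods with $Q(H)\le e^\ell/N$. With $c\triangleq2\cdot10^{-7}$,
\[
\frac{c}{N\ell}\;\le\;\inf_{H\in\mathcal H_\ell}P(H)\;\le\;\inf_{H\in\mathcal H_\ell}S(H)\;\le\;\frac{144}{N\ell}.
\]
\end{Th}

\begin{sketch}
By Theorem~\ref{thm:coeff}, on an interval $[0,\Theta(\ell/N)]$ the residual polynomial is close to a polynomial of degree $O(\ell)$. Bernstein's inequality then gives the lower bound. The upper bound comes from Theorem~\ref{thm:nesterov} with $\eta$ of order $\ell/N$. See Appendix~\ref{apx:main}.
\end{sketch}

Thus a speed-up by a large factor $s$ on smooth functions, relative to the rate $1/N$, costs a factor $e^{\Theta(s)}$ on $\QG^+$.

\section{Discussion and concluding remarks}\label{sec:discussion}

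\subsection{Optimality of the heavy-ball method excludes acceleration}

Section~3.1 of~\cite{gtd} asks whether the heavy-ball method has rate $O(1/n^2)$ on some class lying between quadratics and $\QG^+$ convex functions. Theorem~\ref{thm:main} shows that a predetermined tuning with this property must give up every subexponential guarantee on $\QG^+$. Longer memory and gradient corrections do not help. Even the mere requirement that the worst-case error on $\QG^+$ stay bounded limits the rate on quadratics to $\Omega(1/(n\log n))$.

\subsection{A safety margin on \texorpdfstring{$L$}{L} does not help}

One might try to protect an accelerated method by overestimating $L$. No constant margin is enough.

\begin{Cor}\label{cor:margin}
Let $C\ge1$, $0<\delta\le1$ and $N\ge2C/(c\delta)$. If $P(H)\le C/N^2$, then there are a convex $f\in\QG^+(\delta L)$ and a run of~\eqref{eq:method} such that
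\[
f(x_n)-f_\star>\frac{\delta L}{2N}\exp\Big(\frac{c\,\delta N}{2C}\Big)\,d(x_0,\mathcal X_\star)^2 .
\]
\end{Cor}

\begin{pf}
Running $H$ with parameter $L$ is the same as running $\delta H$ with parameter $\delta L$. Hence $P(\delta H)\le P(H)/\delta\le C/(\delta N^2)$. For $\ell=c\delta N/(2C)\in[1,N]$, this is less than $c/(N\ell)$. Theorem~\ref{thm:main} gives $Q(\delta H)>e^\ell/N$.
\end{pf}

\noindent\textbf{Limitations.}
The restriction to predetermined coefficients is necessary. Running both~\eqref{eq:hb} and~\eqref{eq:nesterov} with $\eta=1$, and keeping the output of smaller value, attains both optimal orders. One comparison of function values therefore does what no linear combination of subgradients can do. We do not treat random coefficients, since our hard function depends on $H$. Finally, the numerical constants in Theorems~\ref{thm:coeff} and~\ref{thm:main} are poor. For the usual momentum methods, Theorem~\ref{thm:explicit} is much more informative at moderate $n$.

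\paragraph{Conclusion.}
For fixed-step methods, the choice between smoothness and a quadratic upper bound has to be made when the method is designed. Every intermediate choice lies on or above one curve, which the heavy-ball and damped Nesterov methods follow up to constants. The sharp constants remain open. We also do not know whether one horizon-free method can converge on $\QG^+$ and gain the factor $\log n$ on smooth functions at every iterate.

\clearpage
\appendix

\section*{Organization of the appendix}

Appendix~\ref{apx:pep} derives the PEP certificate. Appendix~\ref{apx:nesterov} proves Theorems~\ref{thm:nesterov} and~\ref{thm:explicit}. Appendix~\ref{apx:normal} builds the Markov chain and proves Theorem~\ref{thm:normal} and Corollary~\ref{cor:exact}. Appendix~\ref{apx:coeff} proves Theorem~\ref{thm:coeff}, and Appendix~\ref{apx:main} proves Theorem~\ref{thm:main}. We take $L=1$ throughout.

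\section{Certificates on \texorpdfstring{$\QG^+$}{QG+} convex functions}\label{apx:pep}

Given vectors $x_0,g_0,\dots,g_n$ and numbers $f_0,\dots,f_n\ge0$, put $x_k=x_0-\sum_{i<k}h_{ki}g_i$ and
\[
C_{ji}\triangleq\ip{g_j}{x_j-x_i}-f_j+f_i\quad(i\ne j),\qquad C_j\triangleq\ip{g_j}{x_j}-f_j-\tfrac12\|g_j\|^2 .
\]
The first lemma is the interpolation construction of~\cite[Section~2.4]{gtd}, preceded by a perturbation that handles the case $f_k=0$.

\begin{Lem}\label{lem:interp}
If all $C_{ji}$ and $C_j$ are nonnegative, then $2f_n\le Q(H)\|x_0\|^2$. This applies in particular to any run on a convex function with $0\le f\le\frac12\|\cdot\|^2$.
\end{Lem}

\begin{pf}
Append a coordinate equal to $\varepsilon>0$ to $x_0$, and a coordinate equal to $\delta>0$ to every $g_k$. The new coordinate of $x_k$ is $s_k=\varepsilon-\delta\sum_ih_{ki}$. Add $\delta s_k-\delta^2/2$ to $f_k$. This leaves every $C_{ji}$ and $C_j$ unchanged, and it strictly increases every $f_k$ if $\delta$ is small enough. For the new data, choose $\sigma\in(0,1]$ with $\frac\sigma2\|x_k\|^2\le f_k$ for all $k$, and set
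\[
f(x)=\max\Big\{\frac\sigma2\|x\|^2,\ \max_j\big(f_j+\ip{g_j}{x-x_j}\big)\Big\}.
\]
Since $C_{ji}\ge0$, we have $f(x_k)=f_k$ and $g_k\in\partial f(x_k)$. Since $C_j\ge0$, the $j$-th affine piece is at most $\ip{g_j}x-\frac12\|g_j\|^2\le\frac12\|x\|^2$. Thus $\mathcal X_\star=\{0\}$, $f_\star=0$ and $f\in\QG^+(1)$. The original data therefore satisfy $2f_n\le Q(H)(\|x_0\|^2+\varepsilon^2)$, and we let $\varepsilon\to0$.

For the last claim, $C_{ji}\ge0$ is convexity, and $C_j\ge0$ follows from $f_j+\ip{g_j}{g_j-x_j}\le f(g_j)\le\frac12\|g_j\|^2$.
\end{pf}

\begin{Lem}\label{lem:cert}
For every $\bar Q>Q(H)$, there is a matrix $M\in\R^{N\times N}$ with negative off-diagonal entries such that $\mu\triangleq M\one>0$ and $\nu\triangleq M^\top\one\ge e_n$ entrywise, and
\begin{equation}\label{eq:cert}
MH+(MH)^\top+\diag(\mu)\succeq\mu\mu^\top/\bar Q .
\end{equation}
\end{Lem}

\begin{pf}
Let $G$ be the Gram matrix of $x_0,g_0,\dots,g_n$, and let $F=(f_k)_k$. The quantities $C_{ji}$, $C_j$ and $C_\star\triangleq f_n-\frac{\bar Q}2\|x_0\|^2$ are linear in $(G,F)$. Consider the compact convex set
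\[
\mathcal K=\{(G,F):\ G\succeq0,\ F\ge0,\ \operatorname{tr}G+\one^\top F=1\}.
\]
These forms cannot all be nonnegative at a point of $\mathcal K$. Indeed, Lemma~\ref{lem:interp} and $C_\star\ge0$ would give $x_0=0$. Then $C_0\ge0$ would give $g_0=0$ and $f_0=0$, hence $x_1=0$, and by induction $(G,F)=0$.

The image of $\mathcal K$ under these forms can thus be strictly separated from the nonnegative orthant. So some nonnegative combination of the forms is negative on $\mathcal K$. By compactness, we may make all its coefficients positive. After normalization, we obtain $a_{ji}>0$ and $\mu_j>0$ such that
\[
C_\star+\sum_{i\ne j}a_{ji}C_{ji}+\sum_j\mu_jC_j\le0\qquad\text{for all }G\succeq0,\ F\ge0 .
\]
Set $M_{ji}=-a_{ji}$ for $i\ne j$ and $M_{jj}=\mu_j+\sum_{i\ne j}a_{ji}$, so that $M\one=\mu$. Taking $G=0$ gives $f_n\le\one^\top MF$ for all $F\ge0$, that is, $\nu\ge e_n$. Taking $F=0$ and one-dimensional data $x_0\in\R$, $g\in\R^N$ gives
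\[
x_0\,\mu^\top g-\tfrac{\bar Q}2x_0^2\le g^\top MHg+\tfrac12g^\top\diag(\mu)g .
\]
The choice $x_0=\mu^\top g/\bar Q$ proves~\eqref{eq:cert}.
\end{pf}

\section{Nesterov's method on \texorpdfstring{$\QG^+$}{QG+} convex functions}\label{apx:nesterov}

\subsection{Proof of Theorem~\ref{thm:nesterov}}\label{apx:upper}

Translate so that $f_\star=0$ and the minimizer closest to $x_0$ is $0$. Write $f_k=f(x_k)$. We treat both classes together, with
\[
\begin{array}{lll}
\text{smooth case:} & t_k=k/2, & \psi_k=f_k;\\[3pt]
\QG^+\text{ case:} & t_k=\min\{k/2,\bar t\},\quad \bar t=\frac1{6\eta}\ge\frac23,\quad & \psi_k=f_k+\frac\eta2\|g_k\|^2 .
\end{array}
\]
Let $w_0=x_0$, $w_{k+1}=y_{k+1}+t_k(y_{k+1}-y_k)$ and $\tilde w_k=x_k+t_k(x_k-y_k)$. Then
\begin{equation}\label{eq:w}
w_{k+1}=\tilde w_k-\eta(1+t_k)g_k .
\end{equation}
We claim that, in both cases,
\begin{equation}\label{eq:onestep}
\ip{g_k}{\tilde w_k}\ge(1+t_k)\psi_k-t_k\psi_{k-1}+\tfrac\eta2(1+t_k)\|g_k\|^2 ,
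\end{equation}
where the term $t_0\psi_{-1}$ is zero. For $k\ge1$ we have $x_k-y_k=x_k-x_{k-1}+\eta g_{k-1}$.

In the smooth case, we use the standard inequality $\ip{g_k}{x_k-x_{k-1}}\ge f_k-f_{k-1}+\frac12\|g_k-g_{k-1}\|^2$. With $\eta\le1$ and~\eqref{eq:star}, it gives
\[
\ip{g_k}{x_k-y_k}\ge f_k-f_{k-1}+\tfrac\eta2\|g_k\|^2,\qquad \ip{g_k}{x_k}\ge f_k+\tfrac\eta2\|g_k\|^2,
\]
and~\eqref{eq:onestep} follows. In the $\QG^+$ case, convexity, the inequality $2\ip{g_k}{g_{k-1}}\ge-\|g_k\|^2-\|g_{k-1}\|^2$ and~\eqref{eq:star} give
\[
\ip{g_k}{x_k-y_k}\ge\psi_k-\psi_{k-1}-\eta\|g_k\|^2,\qquad \ip{g_k}{x_k}\ge\psi_k+\tfrac{1-\eta}2\|g_k\|^2 .
\]
Then~\eqref{eq:onestep} follows from $2\eta+3\eta t_k\le1$.

Define $V_0=\|x_0\|^2$ and $V_{k+1}=\|w_{k+1}\|^2+2\eta(1+t_k)^2\psi_k$. For $k\ge1$ we have $t_k\le t_{k-1}+\frac12$, hence $t_k(1+t_k)\le(1+t_{k-1})^2$. Squaring~\eqref{eq:w} and using~\eqref{eq:onestep}, we obtain
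\begin{equation}\label{eq:V}
V_{k+1}\le V_k+\|\tilde w_k\|^2-\|w_k\|^2 .
\end{equation}
Moreover $\tilde w_0=w_0$, $\tilde w_1=w_1$, and for $k\ge2$,
\[
\tilde w_k-y_k=\rho_k(w_k-y_k),\qquad \rho_k=\frac{(1+t_k)(k-1)}{(k+2)\,t_{k-1}} .
\]
If $t_k=k/2$, then $\rho_k=1$. In the smooth case this gives $V_{n+1}\le V_0$, which is the bound on $S(H_\eta)$.

If $t_k=\bar t<k/2$, then
\[
\bar t-\frac12\le\frac{(1+\bar t)(k-1)}{k+2}\le\min\Big\{\frac{k-1}2,\,1+\bar t\Big\},
\]
so $|\rho_k-1|\le1/\bar t=6\eta$. Let $V_k^*=\max_{i\le k}V_i$. Since $y_k$ is a convex combination of $w_0,\dots,w_k$, we get $\|\tilde w_k-w_k\|\le12\eta\sqrt{V_k^*}$. By~\eqref{eq:V}, $V^*_{k+1}\le(1+12\eta)^2V_k^*$, and $V_1^*=V_0$. Therefore
\[
2\eta(1+t_n)^2f_n\le V_{n+1}\le e^{24\eta n}\|x_0\|^2 ,
\]
which gives the bound on $Q(H_\eta)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{apx:explicit}

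Let $r_0,\dots,r_{J-1},v_0,\dots,v_n$ be an orthonormal basis of $\R^{J+N}$. Put $r_J=N^{-1/2}\sum_iv_i$ and $u_j=(r_j-r_{j+1})/\sqrt2$ for $j<J$. For numbers $b_j\ge0$ to be chosen, let
\[
f(x)=\sum_{j<J}b_j\big(\ip{u_j}x-b_j\big)_++\frac14\max_i\ip{v_i}x^2 .
\]
The last term is a multiple of the hard function of~\cite[Theorem~2.3]{gtd}. We have $b(s-b)_+\le s^2/4$ and $\ip{u_j}x^2\le\ip{r_j}x^2+\ip{r_{j+1}}x^2$. Hence $0\le f\le\frac12\|\cdot\|^2$, and Lemma~\ref{lem:interp} applies.

Start from $x_0=r_0$. At time $t$, the $j$-th term of the sum contributes a subgradient $a_{tj}u_j$ with $a_{tj}\in[0,b_j]$. We take $a_{tj}=0$ for $t<k_j$. At time $k_j$ we set $b_j=\ip{u_j}{x_{k_j}}$ and $a_{k_j,j}=b_j$. Afterwards we take any valid coefficient. The last term contributes $0$ for $t\le k_{J-1}$, which is valid because $x_t$ is then orthogonal to all $v_i$. Afterwards it contributes a multiple of a single $v_i$.

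We check that $a_{tj}=0$ is valid for $t<k_j$. For $j=0$ and $t\le k_0$, we have $\ip{u_0}{x_t}=1/\sqrt2=b_0$. For $j\ge1$ and $t\le k_j$,
\[
\ip{u_j}{x_t}=\frac12\sum_{s<t}h_{ts}\,a_{s,j-1}.
\]
This is nonnegative and nondecreasing in $t$, hence at most $b_j$, as required. The same formula gives $b_j\ge\frac12h_{k_j,k_{j-1}}b_{j-1}$.

Some $v_i$ is not used by the last term during the $n$ steps. For this index,
\[
\ip{v_i}{x_n}=\frac1{\sqrt{2N}}\sum_{s<n}h_{ns}\,a_{s,J-1}\ge\frac{h_{n,k_{J-1}}b_{J-1}}{\sqrt{2N}}\ge\frac1{\sqrt N}\prod_{j<J}\frac{h_{k_{j+1},k_j}}2 .
\]
We conclude with $Q(H)\ge2f(x_n)\ge\frac12\ip{v_i}{x_n}^2$. \hfill$\blacksquare$

\section{A normal form for fixed-step methods}\label{apx:normal}

Fix $\bar Q>Q(H)$, take $M,\mu,\nu$ from Lemma~\ref{lem:cert}, and write $a_{ji}=-M_{ji}>0$ for $i\ne j$.

\subsection{The Markov chain of a certificate}

Consider finite paths $(X_0,\dots,X_\tau)$ in $\{0,\dots,n\}$ whose consecutive states are distinct. Give each path the weight
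\[
\nu_{X_0}\,\mu_{X_\tau}\prod_{t<\tau}a_{X_tX_{t+1}}\Big/\prod_{t\le\tau}M_{X_tX_t}.
\]
We write $\PP$ for this measure and $\EE$ for its integral. It can be read in two ways.
\begin{itemize}
\item \emph{Forward}, it is a Markov chain with initial measure $\nu$. From $j$, it moves to $i$ with probability $a_{ji}/M_{jj}$ and stops with probability $\mu_j/M_{jj}$.
\item \emph{Backward}, it is a Markov chain with initial measure $\mu$. From $i$, it moves to $j$ with probability $a_{ji}/M_{ii}$ and stops with probability $\nu_i/M_{ii}$.
\end{itemize}
Both lifetimes have geometric tails. We write $\PP_j$ and $\PP_i^*$ for the probability laws of the forward and backward chains from a given state. The total mass of $\PP$ is $\one^\top\mu=\one^\top\nu\ge1$. We do not normalize it, since all the inequalities used below are homogeneous in the measure. The Green matrix of the forward chain is $M^{-1}\diag(M_{00},\dots,M_{nn})$, and $\nu^\top M^{-1}=\one^\top$. Hence
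\begin{equation}\label{eq:visits}
\EE\,\#\{t:X_t=j\}=M_{jj}.
\end{equation}

For $0\le t\le\tau$, let $R_t=\min_{s\ge t}X_s$. This sequence is nondecreasing, and we call its values \emph{records}. Let $A_k$ be the event that $k$ is a record. Equivalently, the backward path enters $\{0,\dots,k\}$, and does so first at $k$.

On $A_k$, let $t_k$ be the last time at which $X_t=k$. Let $k^-$ be the largest record below $k$, if there is one. Put $s_k=t_{k^-}$, or $s_k=-1$ if $k$ is the smallest record. Then $R_t=k$ exactly when $s_k<t\le t_k$. Note that $s_k$ is a function of $(X_0,\dots,X_{t_k})$, since it is the last time before $t_k$ at which the path is below $k$. Define
\begin{gather*}
T_{jk}=\PP_j(R_0=k),\qquad \Pi_{jk}=\PP_k^*(\text{the first state below $k$ to be visited is }j),\\
q_k(i)=\PP_i^*(A_k),\qquad m_k=\PP(A_k)=\sum_i\mu_iq_k(i),\qquad \gamma_k^2=\sum_i\mu_iq_k(i)^2 .
\end{gather*}

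\subsection{Proof of Theorem~\ref{thm:normal}}

The matrices $T$ and $\Pi$ have the announced form, and $T_{kk}\ge\mu_k/M_{kk}>0$. Since $q_k(k)=1$ and $0\le q_k\le1$, we have $0<\gamma_k^2\le m_k$. Also $m_k\ge\PP(X_0=n,R_0=k)=\nu_nT_{nk}\ge T_{nk}$.

Let $U=I-\Pi$. Conditioning the backward chain from $i$ on its first state below $i$ gives $q_k(i)=\delta_{ki}+\sum_jq_k(j)\Pi_{ji}$. Thus $q_k(i)=(U^{-1})_{ki}$.

Next we show that
\begin{equation}\label{eq:factor}
MT=U\diag(m).
\end{equation}
For $z\in\R^N$, put $Z_t=z_{R_t}$ for $t\le\tau$, and $Z_{\tau+1}=0$. By the forward Markov property, the conditional mean of $Z_t-Z_{t+1}$ given $X_t=j$ is $(MTz)_j/M_{jj}$. On the other hand, $Z_t-Z_{t+1}$ vanishes unless $t=t_k$ for a record $k$, and then $X_t=k$. By~\eqref{eq:visits},
\[
(MTz)_j=\EE\sum_{t:X_t=j}(Z_t-Z_{t+1})=m_jz_j-\sum_k\PP(A_k,\,k^-=j)\,z_k .
\]
The strong Markov property of the backward chain gives $\PP(A_k,\,k^-=j)=m_k\Pi_{jk}$. This proves~\eqref{eq:factor}. Applying it to $\one$ gives $\mu=Um$.

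Now set
\[
E=U^{-1}MHU^{-\top}=\diag(m)\,T^{-1}HU^{-\top},\qquad \Gamma=U^{-1}\diag(\mu)\,U^{-\top}.
\]
The second expression for $E$ shows that $E$ is strictly lower triangular and that~\eqref{eq:normal} holds. We have $\Gamma\succeq0$ and $\Gamma_{kk}=\gamma_k^2$. Multiplying~\eqref{eq:cert} by $U^{-1}$ on the left and by $U^{-\top}$ on the right yields
\begin{equation}\label{eq:psd}
E+E^\top+\Gamma\succeq mm^\top/\bar Q .
\end{equation}
The diagonal of~\eqref{eq:psd} gives $m_k^2\le\bar Q\gamma_k^2$. The matrices $\Gamma$ and $E+E^\top+\Gamma$ are positive semidefinite with diagonal $(\gamma_k^2)_k$, so their $(k,j)$ entries are at most $\gamma_k\gamma_j$ in absolute value. Hence $|E_{kj}|\le2\gamma_k\gamma_j$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:exact}}\label{apx:exact}

Let $\bar Q\downarrow1/N$ along a sequence for which $T$ converges. By~\eqref{eq:normalbounds}, $T_{nk}\le m_k\le\bar Q$. Since $\sum_kT_{nk}=1$, both $T_{nk}$ and $m_k$ tend to $1/N$. Next,
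\[
\one^\top\Pi m=\one^\top m-\one^\top\mu\le N\bar Q-1\longrightarrow0 .
\]
So $\Pi\to0$, $\mu\to\one/N$ and $\Gamma\to I/N$. The difference of the two sides of~\eqref{eq:psd} is positive semidefinite and its diagonal tends to zero, so it tends to zero. Hence $E_{kj}\to1/N$ for $j<k$. Passing to the limit in~\eqref{eq:normal} proves the first claim.

For the second, take the Huber function, equal to $x^2/2$ on $[-1,1]$ and to $|x|-1/2$ elsewhere, with $x_0=N$. This instance is used in~\cite{gtd} for the subgradient method. By induction, $z_k=N-k\ge1$, $x_k\ge1$ and $g_k=1$. Thus $x_n=N-n/2$ and $f(x_n)=N/2$. This gives $1/N\le S(H)\le Q(H)=1/N$. \hfill$\blacksquare$

\section{The coefficient bound}\label{apx:coeff}

We keep the objects of Appendix~\ref{apx:normal}.

\subsection{The key estimate}

\begin{Lem}\label{lem:key}
Let $K\le n$ and $0<\alpha_0\le\dots\le\alpha_K$. Let $z\in\R^N$ satisfy $m_k|z_k|\le\alpha_k\gamma_k$ for $k\le K$, and put $\xi=U^\top Tz$. Then
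\[
\sum_{k\le K}\alpha_k\gamma_k|\xi_k|\le480\,\mathcal A,\qquad\text{where }\mathcal A\triangleq\sum_{k\le K}\alpha_k^2 .
\]
\end{Lem}

Step~4 below adapts the jump-counting argument behind variational inequalities for martingales~\cite{lepingle,bourgain}. The thresholds built in Step~1 let us use this argument once, without summing over scales.

\medskip
\begin{pf}
Since $U^\top T$ is lower triangular, we may assume that $z_k=0$ for $k>K$.

\medskip\noindent\emph{Step 1: thresholds.}
Put $\theta_k=+\infty$ for $k>K$. For $k=K,\dots,0$ in turn, define $\theta_k\in(0,\infty)$ by the equation
\begin{equation}\label{eq:theta}
\theta_k\kappa_k=\alpha_k^2,\qquad\text{where}\quad \kappa_k\triangleq\EE[\varphi_k;A_k],\quad \varphi_k\triangleq\min_{t\ge t_k}\theta_{X_t}\ \text{ on }A_k .
\end{equation}
After time $t_k$ the path visits only states above $k$, whose thresholds are already fixed. So $\theta_k\kappa_k$ is a continuous increasing function of $\theta_k$ with range $(0,\infty)$, and the equation has a solution. For the backward chain, $\varphi_k$ is the least threshold seen up to and including the entrance into $\{0,\dots,k\}$. We claim that
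\begin{equation}\label{eq:kappa}
\kappa_k\ge\alpha_k\gamma_k/4\qquad(k\le K).
\end{equation}

Fix $u>0$, and let $v$ be a state with $k\le v\le K$ and $\theta_v<2u$. Consider the backward paths in $A_v$ which, after first reaching $v$, go on to realize $A_k$ while seeing only thresholds at least $u$. On these paths, $\varphi_k\ge\min\{\varphi_v,u\}\ge\varphi_v/2$, because $\varphi_v\le\theta_v<2u$. The strong Markov property gives
\[
\kappa_k\ge\frac{\kappa_v}2\,\PP_v^*(A_k,\ \varphi_k\ge u).
\]
By~\eqref{eq:theta} and $\alpha_k\le\alpha_v$, it follows that
\[
\PP_v^*(A_k,\ \varphi_k\ge u)\le\frac{2\alpha_k^2\theta_v}{\alpha_v^2\theta_k}\le\frac{4u}{\theta_k}.
\]
Now start the backward chain from any state $i$, and stop it when it first sees a threshold below $2u$. On the event $\{A_k,\ u\le\varphi_k<2u\}$, this happens no later than the entrance into $\{0,\dots,k\}$, hence at a state $v$ as above. Therefore
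\[
\PP_i^*(A_k,\ u\le\varphi_k<2u)\le4u/\theta_k .
\]
Summing over $u=w/2,w/4,\dots$ gives $\PP_i^*(A_k,\ \varphi_k<w)\le4w/\theta_k$. With $w=\theta_kq_k(i)/8$, we get $\PP_i^*(A_k,\ \varphi_k\ge w)\ge q_k(i)/2$. Thus
\[
\kappa_k\ge\sum_i\mu_i\,\frac{\theta_kq_k(i)^2}{16}=\frac{\theta_k\gamma_k^2}{16}.
\]
Multiplying by $\kappa_k$ and using~\eqref{eq:theta} proves~\eqref{eq:kappa}.

\medskip\noindent\emph{Step 2: reduction to a weighted variation.}
By the strong Markov property of the backward chain, $\varphi_k$ and $(X_0,\dots,X_{t_k})$ are independent given $A_k$. So, by~\eqref{eq:kappa}, every nonnegative function $W$ of $(X_0,\dots,X_{t_k})$ satisfies
\begin{equation}\label{eq:transfer}
\frac{\alpha_k\gamma_k}{m_k}\,\EE[W;A_k]\le\frac{4\kappa_k}{m_k}\,\EE[W;A_k]=4\,\EE[\varphi_kW;A_k].
\end{equation}
For a process $(B_t)_{-1\le t\le\tau}$, write
\[
\Delta_kB=B_{t_k}-B_{s_k},\qquad \mathcal V(B)=\EE\sum_{\text{records }k\le K}\varphi_k|\Delta_kB| .
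\]
Let $Y_{-1}=0$ and $Y_t=(Tz)_{X_t}$ for $0\le t\le\tau$. Since $\PP(A_k,\,k^-=j)=m_k\Pi_{jk}$, we have $\EE[\Delta_kY;A_k]=m_k\xi_k$. Then~\eqref{eq:transfer} gives
\[
\sum_{k\le K}\alpha_k\gamma_k|\xi_k|\le4\,\mathcal V(Y).
\]
It remains to show that $\mathcal V(Y)\le120\mathcal A$.

\medskip\noindent\emph{Step 3: exceptional records.}
Let $Z_t=z_{R_t}$ as before. The forward Markov property gives
\begin{equation}\label{eq:projection}
Y_t=\EE[Z_t\mid X_0,\dots,X_t]\qquad\text{on }\{t\le\tau\}.
\end{equation}
Put $Y^*=\max_t|Y_t|$ and $Z^*=\max_t|Z_t|$. We apply Doob's $L^2$ inequality to the conditional expectations of $Z^*$, and use $\gamma_k^2\le m_k$:
\[
\EE\,(Y^*)^2\le4\,\EE\,(Z^*)^2\le4\sum_{k\le K}m_kz_k^2\le4\mathcal A .
\]
Let $\varphi^*$ be the largest $\varphi_k$ over the records $k\le K$, or $0$ if there is none. Since $\varphi_k\le\theta_k$, \eqref{eq:theta} gives
\begin{equation}\label{eq:budget}
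\EE\,(\varphi^*)^2\le\EE\sum_{\text{records }k\le K}\varphi_k\theta_k=\mathcal A .
\end{equation}

Along a path, $\varphi_k$ is nondecreasing in the record $k$. Call a record $k\le K$ \emph{regular} if $k^-$ exists and $\varphi_k\le2\varphi_{k^-}$, and \emph{exceptional} otherwise. The weights of successive exceptional records at least double, so they sum to at most $2\varphi^*$. Consequently, for any process with $|B_t|\le Y^*$ for all $t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:exceptional}
\EE\sum_{k\text{ exceptional}}\varphi_k|\Delta_kB|\le4\,\EE[\varphi^*Y^*]\le8\mathcal A .
\end{equation}

\medskip\noindent\emph{Step 4: regular records.}
Define a lazy copy of $Y$ by $\hat Y_{-1}=0$ and
\[
\hat Y_t=\begin{cases}Y_t&\text{if }|Y_t-\hat Y_{t-1}|>32\,\theta_{X_t},\\ \hat Y_{t-1}&\text{otherwise.}\end{cases}
\]
Let $D_t=\hat Y_t-\hat Y_{t-1}$, which is a function of $(X_0,\dots,X_t)$. For $0\le t\le\tau$, we have $|\hat Y_t|\le Y^*$ and $|Y_t-\hat Y_t|\le32\,\theta_{X_t}$. If $D_t\ne0$, then $|D_t|>32\,\theta_{X_t}$ and $\hat Y_t=Y_t$.

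In particular $\hat Y_t^2-\hat Y_{t-1}^2=2Y_tD_t-D_t^2$, and summing over $t$ gives $\sum_tD_t^2\le2\sum_tY_tD_t$. All these terms are bounded and $\EE\,\tau<\infty$. By~\eqref{eq:projection}, and then by~\eqref{eq:transfer} with $W=|\Delta_k\hat Y|$,
\begin{equation}\label{eq:energy}
\EE\sum_tD_t^2\le2\,\EE\sum_tZ_tD_t=2\sum_{k\le K}z_k\,\EE[\Delta_k\hat Y;A_k]\le8\,\mathcal V(\hat Y).
\end{equation}
If $k$ is regular, then $\varphi_k\le2\varphi_{k^-}\le2\theta_{X_t}$ for every $t\ge s_k$. Hence
\[
\varphi_k|\Delta_k\hat Y|\le\sum_{s_k<t\le t_k}\varphi_k|D_t|\le\frac1{16}\sum_{s_k<t\le t_k}D_t^2 .
\]
These time intervals are disjoint. With~\eqref{eq:exceptional} and~\eqref{eq:energy}, we obtain $\mathcal V(\hat Y)\le8\mathcal A+\frac12\mathcal V(\hat Y)$. As $\mathcal V(\hat Y)$ is finite, $\mathcal V(\hat Y)\le16\mathcal A$.

Finally, for a regular record $k$,
\[
\varphi_k|\Delta_kY-\Delta_k\hat Y|\le32\,\varphi_k(\theta_k+\theta_{k^-})\le32\,\varphi_k\theta_k+64\,\varphi_{k^-}\theta_{k^-}.
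\]
By~\eqref{eq:budget}, the sum of these errors has integral at most $96\mathcal A$. Applying~\eqref{eq:exceptional} to $Y$, we conclude that $\mathcal V(Y)\le8\mathcal A+16\mathcal A+96\mathcal A=120\mathcal A$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:coeff}}

Let $\alpha\in\R^N$ be nonnegative and nondecreasing. Suppose that $m_k|z_k|\le\alpha_k\gamma_k$ for all $k$, and let $\xi=U^\top Tz$. Then
\begin{equation}\label{eq:abel}
\sum_{k\le K}\gamma_k|\xi_k|\le480\sum_{k\le K}\alpha_k\qquad\text{for every }K\le n .
\end{equation}
Indeed, if $\alpha>0$, Lemma~\ref{lem:key} says that all partial sums of $\alpha_k(\gamma_k|\xi_k|-480\alpha_k)$ are nonpositive. Summation by parts against the positive nonincreasing weights $1/\alpha_k$ gives~\eqref{eq:abel}. In general, apply this to $\alpha+\varepsilon\one$ and let $\varepsilon\to0$.

Define $z^{(0)}=\one$ and $z^{(j+1)}=\diag(m)^{-1}EU^\top Tz^{(j)}$. By~\eqref{eq:normal} and $T\one=\one$, we have $Tz^{(j)}=H^j\one$. We prove by induction on $j$ that
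\[
m_k|z_k^{(j)}|\le\alpha_k^{(j)}\gamma_k,\qquad \alpha_k^{(j)}\triangleq\bar Q^{1/2}\,960^{\,j}\binom kj .
\]
For $j=0$ this is~\eqref{eq:normalbounds}. If it holds for $j$, then~\eqref{eq:normalbounds} and~\eqref{eq:abel}, with $\xi=U^\top Tz^{(j)}$, give
\[
m_k|z_k^{(j+1)}|\le2\gamma_k\sum_{i<k}\gamma_i|\xi_i|\le960\,\gamma_k\sum_{i<k}\alpha_i^{(j)}=\alpha_k^{(j+1)}\gamma_k .
\]
By Jensen's inequality, $T_{nk}\le m_k$ and $\gamma_k^2\le m_k$,
\[
c_j^2\le\sum_kT_{nk}\big(z_k^{(j)}\big)^2\le\sum_km_k\big(z_k^{(j)}\big)^2\le\sum_k\big(\alpha_k^{(j)}\big)^2\le N\big(\alpha_n^{(j)}\big)^2 .
\]
Letting $\bar Q\downarrow Q(H)$ finishes the proof. \hfill$\blacksquare$

\section{Main result: proof of Theorem~\ref{thm:main}}\label{apx:main}

\emph{Lower bound.} Let $H\in\mathcal H_\ell$ and $r=\ell/(1920N)\le1$. By Theorem~\ref{thm:coeff},
\[
\sum_j|c_j|r^j\le e^{\ell/2}(1+960r)^n\le e^\ell .
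\]
Let $J=\lceil7\ell\rceil$, so that $7\le J\le8\ell$. Let $p_J$ be the part of $p$ of degree at most $J$. For $0\le\lambda\le r/2$,
\[
|p(\lambda)-p_J(\lambda)|\le2^{-J}e^\ell\le\Big(\frac{e^{1/7}}2\Big)^J\le\frac1{2(2J+1)} .
\]
The last inequality reads $e/128\le1/30$ for $J=7$, and it follows by induction for larger $J$.

Bernstein's inequality states that a polynomial $b$ of degree at most $s$ satisfies $|b'(0)|\le s\max_{[-1,1]}|b|$. Apply it to $b(t)=t\,p_J(rt^2/2)$, which has degree at most $2J+1$ and $b'(0)=c_0=1$. We obtain $t\in[-1,1]$ with $|b(t)|\ge1/(2J+1)$. For $\lambda=rt^2/2$, this gives
\[
|t\,p(\lambda)|\ge\frac1{2(2J+1)}\ge\frac1{34\ell}.
\]
By~\eqref{eq:poly},
\[
P(H)\ge\lambda\,p(\lambda)^2\ge\frac r{2(34\ell)^2}=\frac1{4\,439\,040\,N\ell}\ge\frac c{N\ell}.
\]

\medskip\noindent\emph{Upper bound.} If $\ell<9$, the heavy-ball method~\eqref{eq:hb} belongs to $\mathcal H_\ell$ and has $S(H)\le1/N\le144/(N\ell)$. If $\ell\ge9$, put $a=\ell/9\ge1$ and $\eta=a/(4N)\le1/4$. Theorem~\ref{thm:nesterov} gives
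\[
S(H_\eta)\le\frac{16}{Na}=\frac{144}{N\ell},\qquad
Q(H_\eta)\le\frac{e^{6a}}N\max\Big\{\frac{16}a,\,9a\Big\}\le\frac{e^{9a}}N=\frac{e^\ell}N ,
\]
where we used $16a\le e^{3a}$ for $a\ge1$. The middle inequality of the theorem is $P(H)\le S(H)$. \hfill$\blacksquare$

\end{document}
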